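# Tight Bounds for Variable-Branching Certificates in Pipelined DNN Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Archer, Fahrbach, Liu and Prabhu certify pipeline partitions of neural networks by running a solver on an exact mixed-integer program (MIP). We determine how large such a certificate must be in the worst case when the solver branches on single variables. For $k$ stages and a graph with $N$ ideals, dynamic programming takes $O(kN^2)$ steps. We show that a tree with $N^{\lceil\log_2k\rceil}$ leaves always certifies optimality, and that this exponent is exact for every fixed $k$.

The logarithm survives looser guarantees and strong cuts. On a stack of $k+1$ identical layers, the root certifies ratio $2$, but ratio $2-\varepsilon$ needs $N^{\Omega_\varepsilon(\log k)}$ leaves for large $k$. This holds even with all cuts that use the target value on at most $\sqrt k$ stages. On a second family, certifying more than 95% of the optimum needs $N^{\Omega(\log k)}$ leaves, even with all split cuts of rank up to a small constant times $\log N\log k$. Both families contain $n$-node graphs that are solvable in polynomial time and need $n^{\Omega(\log n)}$ leaves. The bounds use no complexity assumption.

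## 1 Introduction

Pipelined inference splits a model into $k$ stages, and the slowest stage determines the throughput. Archer et al. (2024) formalize this as the *max-throughput partitioning problem* (MTPP). To judge a partition, they compute a lower bound for the same instance with a MIP solver. On their production models, the exact MIP certifies 94.5% of the best known value at $k=16$ and 78.7% at $k=64$, in geometric mean. Many runs reach the time limit. This work asks how far better branching rules and better cuts can take that approach.

### 1.1 Waiting for the solver

Suppose you have a good partition, and the solver's lower bound has stalled well below it. You could change the branching priorities, turn on more cuts, or settle for a weaker guarantee. These changes help only if a small certificate exists for the solver to find.

NP-hardness does not tell you whether one exists. Model graphs are often narrow, so they have few *ideals*, the sets of operations that can form a prefix of the pipeline. If there are $N$ ideals, a dynamic program solves MTPP in $O(kN^2)$ steps (Tarnawski et al., 2020). You might hope that the best search tree is comparably small. We show that in the worst case, each doubling of $k$ multiplies its size by another factor of about $N$.

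### 1.2 Our contributions and techniques

All lower bounds concern trees that branch on single variables of the exact MIP. Like that MIP, we omit the memory overflow term.

1. We prove that $N^{\lceil\log_2k\rceil}$ leaves always suffice, using only the cumulative variables $y$ on which Archer et al. recommend branching (Theorem 3.1). For each fixed $k$, this is optimal up to a polylogarithmic factor in $N$, even with all cuts that ignore the target value (Theorem 4.1).

2. We give a stack of identical layers on which improving the root's ratio from $2$ to $2-\varepsilon$ needs $N^{\Omega_\varepsilon(\log(k/s))}$ leaves when $k/s$ is large (Theorem 4.2). The solver may treat every set of $s$ stages exactly, and the dependence on $s$ is tight. The proof builds fractional layers that different groups of stages can interpret differently.

3. We give graphs on which passing 95% of the optimum requires $\log_2(\text{leaves})+r=\Omega(\log N\log k)$ when all split cuts of rank $r$ are free (Theorem 4.3). This is tight both for pure branching and for pure cutting.

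4. We show that the restriction on branching is necessary. Dense disjunctions reduce the tree to $kN^2+1$ leaves (Proposition 3.3).

## 2 Preliminaries

### 2.1 Computation graphs

Let $G=(V,E)$ be a directed acyclic graph with $n$ nodes. Node $u$ has running time $\mathrm{work}(u)\ge0$. It produces one tensor, with transfer time $\mathrm{size}(u)\ge0$, which all its out-neighbors consume. The cost $f(S)$ of a set $S$ is its total work plus the size of each tensor that enters or leaves $S$, counted once.

A *pipeline* is an ordered partition of $V$ into $k$ possibly empty blocks with no edge pointing backward. The least possible maximum block cost is $\mathrm{OPT}$, which we assume is positive. An *ideal* is a set closed under predecessors, and $N$ is the number of ideals. Pipelines correspond to chains of ideals $\varnothing=I_0\subseteq\dots\subseteq I_k=V$.

### 2.2 The exact MIP

The binary variables of Archer et al. say that $v$ is in block $b$ ($x_{vb}$), that $v$ is in block $b$ or earlier ($y_{vb}$), and that block $b$ pays for the tensor of $u$ ($c_{ub}$). For all nodes $v$, edges $(u,v)$ and $b\in[k]$, they satisfy

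$$
\begin{gathered}
y_{v0}=0,\qquad y_{vk}=1,\qquad x_{vb}=y_{vb}-y_{v,b-1}\ge0,\qquad y_{ub}\ge y_{vb},\\
c_{ub}\ge y_{u,b-1}+x_{vb}-1,\qquad c_{ub}\ge x_{ub}-y_{vb}.
\end{gathered}\tag{1}
$$

For $z=(x,y,c)$, the objective is the maximum over $b$ of

$$\mathrm{block}_b(z)=\sum_v\mathrm{work}(v)\,x_{vb}+\sum_u\mathrm{size}(u)\,c_{ub}.$$

A binary solution is a pipeline in which each block pays at least for the tensors that enter or leave it.

### 2.3 Certificates

A *tree* branches at each internal node on one $x$, $y$ or $c$ variable. At a tree node $\rho$, let $R_\rho$ be the set of points in the unit cube that satisfy (1) and the branching decisions. Let $Z_\rho$ be its binary points. For a *target* $T$ and an integer $s\ge0$, define

$$
\begin{aligned}
\mathrm{LP}_\rho&=\{z\in R_\rho:\mathrm{block}_b(z)\le T\text{ for all }b\},\\
K^{s,0}_\rho&=\mathrm{LP}_\rho\cap\bigcap_{S\subseteq[k],\,|S|\le s}\mathrm{conv}\{z\in Z_\rho:\mathrm{block}_b(z)\le T\text{ for all }b\in S\}.
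\end{aligned}
$$

Thus $K^{0,0}_\rho$ incorporates every valid cut that ignores the target. The set $K^{s,0}_\rho$ incorporates every cut whose validity uses the target on at most $s$ blocks. Already $s=1$ covers all cover and rounding cuts from a single block's constraint.

The *split closure* of a convex set $K$ is

$$\bigcap_{\pi,\pi_0}\mathrm{conv}\big(K\setminus\{z:\pi_0<\pi\cdot z<\pi_0+1\}\big),$$

where $\pi$ and $\pi_0$ are integral. It incorporates all Chvátal–Gomory and Gomory mixed-integer cuts. Let $K^{s,r}_\rho$ be the result of applying it $r$ times to $K^{s,0}_\rho$.

**Definition 2.1.** A tree is an *LP-refutation* of $T$ if $\mathrm{LP}_\rho$ is empty at every leaf. It is an *$(s,r)$-refutation* of $T$ if $K^{s,r}_\rho$ is empty at every leaf.

Either kind proves $\mathrm{OPT}>T$. An LP-refutation is an $(s,r)$-refutation for all $s,r$. A refutation remains one if we increase $s$ or $r$, or decrease $T$.

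**Remark 2.2.** The model places no limit on the effort spent choosing branches or separating cuts. It does not cover conflict learning, symmetry reductions or new variables.

## 3 Upper bounds

We defer the proofs for this section to Appendix A.

### 3.1 Bisecting the pipeline

Once the middle ideal of a pipeline is fixed, one of the two halves must be overloaded. Recursing on that half traps the bottleneck in a superblock of at most $s$ blocks.

**Theorem 3.1.** *Let $1\le s\le k$ and $d=\lceil\log_2(k/s)\rceil$. Every instance has a tree that branches only on $y$, with at most $N^d$ leaves and depth $O(d\log N)$, that is*

- *an LP-refutation of every $T<\mathrm{OPT}/s$, and*
- *an $(s,0)$-refutation of every $T<\mathrm{OPT}$.*

**Corollary 3.2.** *For $k\ge2$ and $T<\mathrm{OPT}$, the root alone is a $(0,r)$-refutation for some $r=O(\log N\log k)$.*

### 3.2 Branching on dense disjunctions

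Single-variable branching cannot record that one particular ideal has been ruled out. A dense inequality can, and this lets the tree imitate the dynamic program.

**Proposition 3.3.** *If branching on $\pi\cdot z\le\pi_0$ versus $\pi\cdot z\ge\pi_0+1$ is allowed for all integral $\pi,\pi_0$, then every $T<\mathrm{OPT}$ has an LP-refutation with at most $kN^2+1$ leaves.*

## 4 Lower bounds

We defer the proofs for this section to Appendix B.

### 4.1 The exact exponent

Take junction nodes $t_1,\dots,t_k$. Between $t_b$ and $t_{b+1}$, place *layer* $b$, consisting of $2h+1$ parallel nodes of work $1$. Give $t_1$ and $t_k$ work $h+1$, and give the other junctions work $0$. All tensors have size $0$.

**Theorem 4.1.** *For all $k\ge2$ and $h\ge1$, this graph has $N=(k-1)2^{2h+1}+2$. Every $(0,0)$-refutation of $\mathrm{OPT}-\frac12$ has at least*

$$\binom{2h}{h}^{\lceil\log_2k\rceil}\ge\left(\frac{N}{O(k\sqrt{\log N})}\right)^{\lceil\log_2k\rceil}$$

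*leaves.*

This example has a small gap, and rounding the target closes it. The next two have constant gaps and withstand such cuts.

### 4.2 Improving on ratio 2

We stack $k+1$ layers that are expensive to split. Two of them must then nearly share a block.

For all large $m$, there is an $8$-regular graph on $[m]$ in which at least $|A|$ edges leave every set $A$ with $|A|\le m/2$ (Bollobás, 1988). Fix $\varepsilon\in(0,1)$, and set $\eta=\varepsilon/4$ and $\lambda=16/\eta$. A *layer* has:

- *producers* $u_1,\dots,u_m$, with work $0$ and size $\lambda/m$;
- *consumers* $v_1,\dots,v_m$, with work $1/m$ and size $0$;
- an edge $(u_i,v_j)$ whenever $i=j$ or $i$ is adjacent to $j$.

Take layers $0,\dots,k$ and junctions $t_1,\dots,t_k$ of zero work and size. All consumers of layer $b-1$ feed $t_b$, and $t_b$ feeds all producers of layer $b$.

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$, there are $\gamma>0$ and $m_0$ such that the following holds for all $k\ge2$ and $m\ge\max\{m_0,\log_2(k+1)\}$. The graph has $N\le8^m$, and the root LP refutes $\mathrm{OPT}/2$. For every $s\ge1$, every $(s,0)$-refutation of $\mathrm{OPT}/(2-\varepsilon)$ has at least $N^{\gamma\log_2(\gamma k/s)}$ leaves.*

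For $k/s\ge\gamma^{-2}$, this matches Theorem 3.1 up to a constant factor in the exponent. Taking $m=\Theta(\log k)$ and $s\le\sqrt k$ gives $N=n^{O(1)}$ and $n^{\Omega(\log n)}$ leaves.

### 4.3 Adding split cuts

Split cuts can combine all $k$ block constraints at once. To withstand them, we encode a parity contradiction on a long, narrow cylinder, with one block for each clause and each literal.

**Theorem 4.3.** *Let $L$ be a power of $4$, and let $m$ be a positive multiple of $4$ with $\log_2L\le m\le\sqrt L$. There is an instance with $k=\Theta(mL)$, $n=O(k)$, bounded degree, integer weights at most $20$, $\log N=O(m)$ and $\mathrm{OPT}=20$, with the following property. For all $s\le\sqrt L$ and $r\ge0$, every $(s,r)$-refutation of $19$ has at least*

$$2^{(m/8)\log_2L\,-\,r}$$

*leaves.*

Here $m\log L=\Omega(\log N\log k)$, so the bound matches Theorem 3.1 and Corollary 3.2 up to constant factors in the exponent and the rank. Taking $m=\Theta(\log L)$ and $r\le(m/16)\log_2L$ again gives $N=n^{O(1)}$ and $n^{\Omega(\log n)}$ leaves.

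## 5 Related work

**Pipeline partitioning.** Tarnawski et al. (2020) give the dynamic program over ideals, as well as integer programs for device placement. Archer et al. (2024) prove that MTPP is NP-hard, introduce formulation (1) and its superblock relaxations, and measure solver performance. We know of no earlier bounds on tree size for this formulation.

**Branch-and-bound.** Exponential lower bounds for variable branching go back to Jeroslow (1974) and Chvátal (1980). Dadush and Tiwari (2020) and Gläser and Pfetsch (2024) prove lower bounds for general disjunctions on other programs. The closest result in spirit is by Dey and Shah (2021), who separate branch-and-bound from dynamic programming for lot-sizing. Our setting differs from theirs in three ways:

1. Their separation is exponential and allows general disjunctions. Section 3 rules out both for MTPP in terms of $N$.
2. They consider exact optimization, whereas Theorems 4.2 and 4.3 concern constant ratios.
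3. Their leaves use the ordinary LP, whereas ours may intersect integer hulls, as in Lagrangean decomposition (Guignard and Kim, 1987).

**Proof complexity.** Several of our tools are standard. Bisection is the recursion of Savitch (1970). Counting an adversary's free choices is due to Pudlák and Impagliazzo (2000), and substituting gadgets to turn depth into tree size appears in Urquhart (2011). Parity formulas on long grids and the associated pursuit games are studied by Beame et al. (2012) and Galesi et al. (2020). The rank argument in Theorem 4.3 follows the half-integral protection method of Buresh-Oppenheim et al. (2006). Fleming et al. (2021) and Dash and Dubey (2021) prove linear rank bounds for stronger cuts. Our encoding of clauses adapts the graph balancing reduction of Ebenlendr et al. (2014).

## Conclusion

With variable branching, certifying a pipeline through the exact MIP takes $N^{\Theta(\log k)}$ leaves in the worst case. Exact reasoning about $s$ stages at a time saves only about $\log_2 s$ levels of bisection. Recording excluded ideals removes the logarithm altogether. These are worst-case results, and the constants in Theorems 4.2 and 4.3 are too weak to predict running times at $k=64$. We leave open whether $N^{\Omega(\log k)}$ leaves can be necessary for constant ratios above $2$.

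## A Missing analysis for Section 3

Say that boundary $b$ is *fixed to* $I$ at $\rho$ if $y_{\cdot b}=\mathbf 1_I$ throughout $R_\rho$.

**Lemma A.1.** *Suppose boundaries $\ell<\ell'$ are fixed to ideals $I\subseteq J$.*

1. *Every $z\in R_\rho$ satisfies $\sum_{b=\ell+1}^{\ell'}\mathrm{block}_b(z)\ge f(J\setminus I)$.*
2. *For $\ell<b<\ell'$, a subtree with at most $N$ leaves and depth $O(\log N)$ fixes boundary $b$ to an ideal between $I$ and $J$ at each leaf.*

*Proof.* For part 1, let $b$ range over $\ell+1,\dots,\ell'$. Each $v\in J\setminus I$ has $\sum_bx_{vb}=1$, which accounts for the work. If $u\in I$ has a consumer $v\in J\setminus I$, then $y_{u,b-1}=1$, so $c_{ub}\ge x_{vb}$. If $u\in J\setminus I$ has a consumer $v\notin J$, then $y_{vb}=0$, so $c_{ub}\ge x_{ub}$. In both cases $\sum_bc_{ub}\ge1$.

For part 2, branch on the variables $y_{\cdot b}$. Let $I'$ consist of $I$, the nodes set to $1$, and their ancestors. Let $J'$ be $J$ without the nodes set to $0$ and their descendants. Constraints (1) force $y_{\cdot b}$ to be $1$ on $I'$ and $0$ outside $J'$. While $I'\ne J'$, branch on a node of $J'\setminus I'$. This splits the ideals between $I'$ and $J'$ into two nonempty classes, so there are at most $N$ leaves.

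These ideals correspond to the ideals of the poset $J'\setminus I'$. Every nonempty finite poset has an element that lies in between $1/6$ and $5/6$ of its ideals (Linial and Saks, 1985). Branching on that element gives depth $O(\log N)$. ∎

**Proof of Theorem 3.1.** Call $(\ell,I;\ell',J)$ *overloaded* if every chain of ideals $I=I_\ell\subseteq\dots\subseteq I_{\ell'}=J$ has a step with $f(I_b\setminus I_{b-1})\ge\mathrm{OPT}$. The tuple $(0,\varnothing;k,V)$ is overloaded.

Given an overloaded tuple with fixed boundaries and $\ell'-\ell>s$, use Lemma A.1 to fix boundary $b=\lfloor(\ell+\ell')/2\rfloor$ to an ideal $M$. One of $(\ell,I;b,M)$ and $(b,M;\ell',J)$ is overloaded, since otherwise their chains could be joined. Continue with that one. After at most $d$ rounds, $\ell'-\ell\le s$. This gives the stated size and depth.

At a leaf, no point of $Z_\rho$ has cost below $\mathrm{OPT}$ on all of blocks $\ell+1,\dots,\ell'$. Hence $K^{s,0}_\rho$ is empty for $T<\mathrm{OPT}$. The chain $I,J,\dots,J$ shows that $f(J\setminus I)\ge\mathrm{OPT}$. By Lemma A.1, every point of $R_\rho$ therefore has a block of cost at least $\mathrm{OPT}/s$. ∎

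**Proof of Corollary 3.2.** For subsets of the unit cube, taking convex hulls commutes with intersecting a face of the cube. Hence $K^{0,r}$ at a child is $K^{0,r}$ at its parent, intersected with the corresponding face. If it is empty at both children, then the split on the branching variable makes $K^{0,r+1}$ empty at the parent. Apply this inductively to the tree of Theorem 3.1 with $s=1$. ∎

**Proof of Proposition 3.3.** Let $\mathcal R_b$ be the set of ideals that can be split into $b$ consecutive blocks of cost below $\mathrm{OPT}$, with $\mathcal R_0=\{\varnothing\}$. Define

$$\Delta_{b,J}=\sum_{v\in J}(1-y_{vb})+\sum_{v\notin J}y_{vb}.$$

For $b=1,\dots,k$ in order, and for each ideal $J\notin\mathcal R_b$, branch on $\Delta_{b,J}\le0$ versus $\Delta_{b,J}\ge1$. Continue the list in the second child.

In the first child, boundary $b$ is fixed to $J$. Fix boundary $b-1$ to an ideal $I\subseteq J$ using at most $N$ leaves. If $I\notin\mathcal R_{b-1}$, the earlier inequality $\Delta_{b-1,I}\ge1$ is violated. Otherwise $f(J\setminus I)\ge\mathrm{OPT}$, and Lemma A.1 applies. The last leaf contains $\Delta_{k,V}\ge1$, which contradicts $y_{\cdot k}=\mathbf 1$. ∎

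## B Missing analysis for Section 4

Each proof uses an adversary that walks down the tree, choosing the value of each queried variable. If on every walk it has at least $D$ queries at which both answers are available, then the tree has at least $2^D$ leaves.

In the first two proofs, $t_b$ is in block $b$. For $1\le b<k$, each node of layer $b$ is either *left* (in block $b$) or *right* (in block $b+1$). The adversary must sometimes commit a layer to one of two types, *low* or *high*.

**Halving rule.** Maintain an interval $(\ell,\ell')$, initially $(0,k)$. Commit layer $b$ to low if $b\le\ell$, and to high if $b\ge\ell'$. Otherwise keep the longer of $(\ell,b)$ and $(b,\ell')$. Choose high in the first case and low in the second.

At all times, committed layers up to $\ell$ are low, committed layers from $\ell'$ on are high, and no layer strictly between them is committed. At least $\log_2\big(k/(\ell'-\ell)\big)$ layers have been committed.

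### B.1 Proof of Theorem 4.1

Let $w=2h+1$. An ideal other than $\varnothing$ and $V$ is determined by its last junction and a subset of the following layer, which gives the formula for $N$. The total work is $kw+1$, so $\mathrm{OPT}\ge w+1$.

Set all $c$ variables to $1$, which costs nothing. Suppose layer $b$ has $h+\tau_b$ left nodes, where $\tau_b=0$ means low and $\tau_b=1$ means high. With $\tau_0=0$ and $\tau_k=1$,

$$\mathrm{block}_b=w+\tau_b-\tau_{b-1}.$$

In particular, $\mathrm{OPT}=w+1$. On these pipelines, each variable is either constant or equivalent to the side of one node.

For each layer, draw an independent uniformly random string with $h$ lefts and $h$ rights. The $i$th distinct node queried in that layer takes the side given by the $i$th symbol. When the last node is queried, commit the layer by the halving rule, which determines that node's side. An uncommitted layer has at most $h$ revealed nodes on each side, so it can still take either type.

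Suppose the walk reaches a leaf $\rho$ with $\ell'-\ell\ge2$. For each $j$ with $\ell<j\le\ell'$, complete the answers so that $\tau_b=1$ exactly when $b\ge j$. This gives a point of $Z_\rho$ in which block $j$ costs $w+1$ and all others cost $w$. The average of these points has all block costs at most $w+\frac12$. It lies in $K^{0,0}_\rho$, a contradiction.

Every walk therefore commits at least $\lceil\log_2k\rceil$ layers. A leaf determines which nodes were queried, their order and their sides. So it determines the committed layers and their random strings. Each leaf is thus reached with probability at most $\binom{2h}{h}^{-\lceil\log_2k\rceil}$. Finally, $\binom{2h}{h}\ge4^h/(2\sqrt h)$. ∎

### B.2 Proof of Theorem 4.2

An ideal is determined by its last junction, if any, and an ideal of one layer. Hence $N\le(k+1)4^m\le8^m$.

**Lemma B.1.** $2-2\eta\le\mathrm{OPT}\le2$.

*Proof.* Keeping all layers whole, with two in one block, costs $2$.

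Suppose a block contains a fraction in $[\eta,1-\eta]$ of some layer's consumers. By expansion, at least $\eta m/8$ producers have consumers both inside and outside the block. The block pays for each of their tensors, so it costs at least $\lambda\eta/8=2$.

Now suppose all blocks cost less than $2-2\eta$. Assign to each layer the block containing more than $1-\eta$ of its consumers, if there is one. Otherwise its consumers meet more than $1/\eta\ge4$ blocks. Assign one of these that is neither the first nor the last. By precedence, that block contains no consumer of another layer. Also, no block contains more than $1-\eta$ of two layers. So $k+1$ layers receive distinct blocks, which is impossible. ∎

The total work is $k+1$, so the root LP refutes $1\ge\mathrm{OPT}/2$. Since $\mathrm{OPT}/(2-\varepsilon)\ge1+\eta$, it suffices to treat $T=1+\eta$.

**States.** Let $\Lambda$ be the node set of a layer. An ideal $J\subseteq\Lambda$ *cuts* a producer $u$ if $u\in J$ and some consumer of $u$ is outside $J$. A *state* is a pair $(J,C)$, where $J$ is an ideal of $\Lambda$ and $C$ is a set of producers containing all those that $J$ cuts. We identify a state with its indicator vector.

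Give layer $0$ the state $(\varnothing,\varnothing)$ and layer $k$ the state $(\Lambda,\varnothing)$, so that they lie in blocks $1$ and $k$. Any states $(J_b,C_b)$ for the other layers define a binary solution, affinely, as follows. The set $J_b$ goes left and its complement goes right. For $u\in C_b$, set $c_{ub}=c_{u,b+1}=1$. The other $c$ variables of producers are $0$, and those of zero-size tensors are $1$. Then

$$\mathrm{block}_b=1+\mathrm{work}(J_b)-\mathrm{work}(J_{b-1})+\frac{\lambda}{m}\big(|C_{b-1}|+|C_b|\big).$$

Let $\delta=\eta/(2+4\lambda)$. A state is *low* if $|J|,|C|\le2\delta m$, and *high* if $|\Lambda\setminus J|,|C|\le2\delta m$. It is *very low* or *very high* if the same holds with $\delta m$. We obtain:

$$\text{if layers }b-1\text{ and }b\text{ are both low or both high, then }\mathrm{block}_b\le T.\tag{2}$$

Let $Q_0$ and $Q_1$ be the convex hulls of the very low and very high states. Let $Q_\theta=(1-\theta)Q_0+\theta Q_1$. A point of $Q_\theta$ is the mean of a random state that is very high with probability $\theta$ and very low otherwise. The key fact is that one point can have two such readings.

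**Lemma B.2.** *Let $g=\lceil162/\delta\rceil$ and $m\ge g$. For each $i=0,\dots,g-1$, there is a point $p_i\in Q_{i/g}\cap Q_{(i+1)/g}$.*

*Proof.* Split $[m]$ into $g$ groups of size at most $2m/g\le\delta m/81$. Let $D_j$ consist of the consumers in group $j$ and their producers. Let $C_j$ be the producers in $D_j$. For every ideal $J\subseteq D_j$, the pair $(J,C_j)$ is a very low state.

Put $U_j=D_1\cup\dots\cup D_j$, so that $U_g=\Lambda$. Summing the identities $\mathbf 1_{D_j}+\mathbf 1_{U_{j-1}}=\mathbf 1_{U_j}+\mathbf 1_{D_j\cap U_{j-1}}$ gives

$$\sum_{j=1}^g(D_j,C_j)=(\Lambda,C_1)+\sum_{j=2}^g(D_j\cap U_{j-1},\,C_j).$$

The state $(\Lambda,C_1)$ is very high, and all the others are very low. Dividing by $g$ gives a point $p\in Q_0\cap Q_{1/g}$.

Next, let $F_j$ consist of the producers in group $j$ and their consumers. Let $C'_j$ be the producers with a consumer in $F_j$, so $|C'_j|\le\delta m$. For every successor-closed $F\subseteq F_j$, the pair $(\Lambda\setminus F,C'_j)$ is a very high state. Apply the same identity to the sets $F_j$ and take complements. The one exceptional state is now $(\varnothing,C'_1)$, which is very low. This gives $p'\in Q_{1-1/g}\cap Q_1$.

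By convexity, $(1-t)Q_\theta+tQ_{\theta'}=Q_{(1-t)\theta+t\theta'}$ for $t\in[0,1]$. So $p_i=(1-t)p+tp'$ with $t=i/(g-1)$ works. ∎

**The adversary.** Choose $m_0\ge900/\delta$ large enough for the expander to exist, and let $q=\lfloor\delta m/900\rfloor$. In each layer $1,\dots,k-1$, the adversary keeps an ideal $A$ of nodes pinned left and a disjoint successor-closed set $B$ of nodes pinned right. Both start empty. An ideal $J$ is *allowed* if $A\subseteq J\subseteq\Lambda\setminus B$.

The adversary evaluates queries on states in which $C$ is exactly the set of cut producers. Each variable then depends on the sides of at most $10$ nodes of one layer. If its value is the same for all allowed ideals, the adversary gives that value.

Otherwise the query is *open*, and both answers are available. The adversary picks an allowed ideal giving the chosen answer and pins those nodes accordingly. It also pins, within the layer, the predecessors of the left nodes and the successors of the right nodes. This pins at most $100$ nodes and makes the answer permanent.

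After the $q$th open query in a layer, the adversary commits the layer by the halving rule. It pins all remaining nodes right for low, or left for high. Before this step at most $\delta m/9$ nodes were pinned, and each node produces or consumes at most $9$ of the layer's producer tensors. So the resulting state has the chosen type.

**Leaves with long intervals survive.** Suppose the walk reaches a leaf $\rho$ with $\ell'-\ell>gs$. Commit any uncommitted layers outside the open interval $(\ell,\ell')$. For each layer inside it, define $\psi(J,C)=\big((J\cup A)\setminus B,\ C'\big)$, where membership of a producer $u$ in $C'$ is decided as follows:

1. If all allowed ideals agree on whether $u$ is cut, use that answer.
2. Otherwise, if $u$ or one of its consumers is pinned, include $u$.
3. Otherwise, include $u$ exactly when $u\in C$.

The image is a state consistent with all answers. Each coordinate of $\psi$ is constant or copies its input, so $\psi$ is affine. It changes $J$ only at pinned nodes. It adds a producer to $C$ only if that producer or one of its consumers is pinned. Hence it maps very low states to low states, and very high states to high states.

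Divide layers $\ell+1,\dots,\ell'-1$ into consecutive zones $0,\dots,g-1$, each with at least $s$ layers. The layers up to $\ell$ form zone $-1$, and those from $\ell'$ on form zone $g$. Define a fractional solution $z$ by giving each layer in zone $i\in\{0,\dots,g-1\}$ the point $\psi(p_i)$. The two outer zones keep their committed states.

Fix a set $S$ of at most $s$ blocks. Block $b$ depends only on layers $b-1$ and $b$. So the maximal runs of consecutive blocks in $S$ depend on disjoint windows of at most $s+1$ consecutive layers. Each window lies within two consecutive zones, say $i-1$ and $i$, where $0\le i\le g$.

For each window, toss one coin that shows high with probability $i/g$. By Lemma B.2, we can sample states for all layers of the window so that they have the coin's type and the means prescribed by $z$. For $i=0$ and $i=g$, the coin agrees with the committed states. Sample the layers outside the windows in any way with the prescribed means, using $\psi$ in the inner zones.

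We obtain a random point of $Z_\rho$ with mean $z$. By (2), it always meets the target on $S$. This holds for every $S$ with $|S|\le s$, including singletons, so $z\in K^{s,0}_\rho$. This is a contradiction.

**Counting.** Every walk therefore ends with $\ell'-\ell\le gs$, and so contains at least $q\log_2(k/(gs))$ open queries. Let $\gamma=\delta/5400$. Then $q\ge\delta m/1800\ge\gamma\log_2N$ and $1/g\ge\gamma$. This gives the stated bound when $\gamma k\ge s$, and the bound is trivial otherwise. ∎

### B.3 Proof of Theorem 4.3

**The formula.** Let $\Gamma$ consist of $L$ cycles, where cycle $j$ has vertices $(1,j),\dots,(2m,j)$. Add edges joining $(2i,j)$ to $(2i-1,j+1)$ for $i\in[m]$ and $j<L$. For each $i\in[m]$, *row* $i$ is the path $(2i-1,1),(2i,1),(2i-1,2),(2i,2),\dots$. The rows are disjoint, and every vertex has degree $2$ or $3$.

Give each edge $e$ a Boolean variable $\omega_e$. Require the incident variables to have odd sum at one vertex and even sum at every other vertex. Summing these equations shows that they are inconsistent. Write each equation as clauses, one for each forbidden local assignment. Clauses have width $2$ or $3$, and each literal occurs at most $4$ times.

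**The instance.** Create one *station* for each literal and each clause, and let $k=\Theta(mL)$ be their number. A literal has capacity $4$, and a clause has capacity one less than its width. There are two kinds of *jobs*:

- For each variable, a job of work $4$ joins its two literals.
- For each occurrence, a job of work $1$ joins the literal and the clause.

Station $b$ meets $\deg_b\le5$ jobs, and two stations share at most one job. Number the stations in order of the smallest cycle index of the corresponding edge or vertex. Then only $O(m)$ jobs cross any position in this order.

Station $b$ has an *anchor* node $a_b$ of size $20$ and work $19-\mathrm{cap}_b-2\deg_b\ge5$. For $b<k$, add a path $a_b\to a'_b\to a_{b+1}$, where $a'_b$ has zero work and size. For a job $j$ joining stations $b<b'$, add a path $a_b\to o_j\to j\to a_{b'}$. The node $o_j$ has work $0$, and both $o_j$ and $j$ have size $2$.

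An ideal is determined by its last anchor $a_b$, the membership of $a'_b$, and one of three options for each job crossing that position. Thus $\log N=O(\log k+m)=O(m)$.

Given an assignment $\omega$, define a binary solution $\Phi(\omega)$. Put $a_b$ and its out-neighbors in block $b$. Put each variable job at its false literal. Put each occurrence job at its literal if that literal is true, and at its clause otherwise. Choose $c$ minimally.

Each coordinate of $\Phi(\omega)$ is a constant, $\omega_e$ or $1-\omega_e$. So $\Phi$ extends to an affine map with integer coefficients. Every job charges exactly $2$ in communication to each of its stations. Hence block $b$ costs $19-\mathrm{cap}_b$ plus the work of its jobs. This is at most $19$, except at a falsified clause, where it is $20$.

**Lemma B.3.** $\mathrm{OPT}=20$.

*Proof.* Costs are integers, so suppose all blocks cost at most $19$. No anchor's tensor is cut, so each $o_j$ stays with its anchor. A block containing exactly one of a job's two anchors therefore pays at least $2$ for that job.

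Four anchors have total work at least $20$. A block with $i\in\{2,3\}$ anchors costs at least $15i-4\binom i2\ge26$. So each block contains exactly one anchor, and $a_b$ is in block $b$.

Block $b$ now costs at least $19-\mathrm{cap}_b\ge15$ plus the work of its jobs. A job placed away from both its stations would add at least $1$ in work and $4$ in communication, which is too much. So every job is at one of its stations, and all capacities are respected.

Declare a literal false if it holds its variable job. It then has no room for occurrence jobs, so these are at their clauses. The clause capacities imply that every clause has a true literal, a contradiction. ∎

Let $\kappa=(m/8)\log_2L$.

**Lemma B.4.** *For every sequence $\sigma$ of at most $\kappa$ distinct edges, there is a connected bridgeless subgraph $H(\sigma)$ of $\Gamma-\sigma$ with more than $\sqrt L$ vertices. These subgraphs satisfy $H(\varnothing)=\Gamma$ and $H(\sigma e)\subseteq H(\sigma)$.*

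*Proof.* Keep a window of consecutive cycles, initially all of them. Count the deleted edges with both ends in the window. After every $m/4$ deletions, replace the window by its half with the smaller count. By induction, the count is at most $m/4$ after each halving and at most $m/2$ at all times.

There are at most $\frac12\log_2L$ halvings, so the window has at least $\sqrt L\ge m$ cycles. At least $\sqrt L/2$ of them are intact, and at least $m/2\ge2$ rows are intact within the window. Any two of these cycles are thus joined by two disjoint paths. So they all lie in one 2-edge-connected component of $\Gamma-\sigma$, which we call $H(\sigma)$. It has at least $m\sqrt L$ vertices.

The graph $H(\sigma e)$ is connected and bridgeless in $\Gamma-\sigma$, and it shares an intact cycle with $H(\sigma)$. Hence it is contained in $H(\sigma)$. ∎

**Positions.** A *position* $(\sigma,\varphi)$ consists of such a sequence and an assignment $\varphi$ to the edges outside $H=H(\sigma)$. We require $\varphi$ to satisfy the equation of every vertex outside $H$. Its *point* $p(\sigma,\varphi)$ agrees with $\varphi$ and equals $\frac12$ on the edges of $H$.

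For a vertex $v$ of $H$, let $\Omega_v$ be the set of extensions of $\varphi$ that satisfy every equation except the one at $v$. It is nonempty, as one can solve the equations along a spanning tree rooted at $v$. It is a coset of the cycle space of $H$. Every edge of $H$ lies on a cycle, so a uniform $\omega\in\Omega_v$ has mean $p=p(\sigma,\varphi)$.

Call two edges of $H$ *equivalent* if they lie on the same cycles of $H$. Under this distribution, equivalent edges determine each other, and inequivalent edges are independent.

Suppose $|\sigma|<\kappa$ and $e$ is an edge of $H$. Choose $v$ in $H(\sigma e)$, sample $\omega\in\Omega_v$, and let $\varphi'$ be its restriction to the edges outside $H(\sigma e)$. Then $(\sigma e,\varphi')$ is a position, and $\mathbb E[\omega\mid\varphi']=p(\sigma e,\varphi')$. For $a\in\{0,1\}$, put $p^a=\mathbb E[\omega\mid\omega_e=a]$. We have shown:

- **(P1)** Each $p^a$ is a convex combination of points $p(\sigma e,\varphi')$, where $\varphi'$ extends $\varphi$ and $\varphi'_e=a$.
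- **(P2)** We have $p=(p^0+p^1)/2$. Each $p^a$ is binary on the class of $e$ and agrees with $p$ elsewhere.

A position is *compatible* with a tree node $\rho$ if $\Phi(\omega)\in Z_\rho$ for every extension $\omega$ of $\varphi$. We may assume $s\ge1$.

**Lemma B.5.** *If $(\sigma,\varphi)$ is compatible with $\rho$ and $|\sigma|+r\le\kappa$, then $\Phi(p(\sigma,\varphi))\in K^{s,r}_\rho$ for $T=19$.*

*Proof.* We use induction on $r$. For $r=0$, take a set $S$ of at most $s$ blocks. Since $H$ has more than $s$ vertices, some vertex $v$ of $H$ has none of its clauses in $S$. For each $\omega\in\Omega_v$, the solution $\Phi(\omega)\in Z_\rho$ meets the target on $S$. The mean of these solutions is $\Phi(p)$. Since singletons are included, $\Phi(p)$ also lies in $\mathrm{LP}_\rho$.

For $r\ge1$, fix an integral vector $\pi$ and write $\pi\cdot\Phi(\omega)=\beta+\sum_e\beta_e\omega_e$ with integer coefficients. By induction, $\Phi(p)\in K^{s,r-1}_\rho$. If $\pi\cdot\Phi(p)$ is an integer, then no split with normal $\pi$ removes this point.

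Otherwise $\sum_{e\in H}\beta_e$ is odd, so some equivalence class has an odd coefficient sum. Choose $e$ in that class. By (P2), both values $\pi\cdot\Phi(p^a)$ are integers. By (P1), induction and convexity, both points $\Phi(p^a)$ lie in $K^{s,r-1}_\rho$. Their midpoint $\Phi(p)$ therefore survives every split with normal $\pi$. ∎

The adversary maintains a compatible position, starting from the empty one. If the queried variable is constant or depends on an edge outside $H$, it gives the forced value. If the variable depends on an edge $e$ of $H$, both answers are available by (P1), and $|\sigma|$ increases by one. By Lemma B.5, the walk cannot reach a leaf while $|\sigma|\le\kappa-r$. Every walk thus has at least $\kappa-r$ free choices, so the tree has at least $2^{\kappa-r}$ leaves. ∎
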